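\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Om}{\Omega}
\newcommand{\Fk}{\mathcal{F}_\kappa}
\newcommand{\vx}{\vec{x}}
\DeclareMathOperator*{\Minimize}{Minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\begin{document}

\title{Sharp Approximation Thresholds for Strongly Convex Problems with Partitioned Cardinality and Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Telescopic Method of Birgin and Mart\'{\i}nez finds B-stationary points under bounds and
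partitioned cardinality constraints. We ask what fraction of the optimal decrease $f(0)-f^*$
can be guaranteed in addition, when the origin is feasible and $f$ is smooth and strongly
convex with known constants and condition number $\kappa$. From a projected gradient step at the
origin, the method guarantees $1/\kappa$ and no more. If each group admits a fraction $\alpha$
of non-null variables, the optimal ratio for methods based on evaluations is
$1/(1+(\kappa-1)(1-\alpha))$. It can be approached, for arbitrary bounds, with a number of
gradients that does not depend on the dimension. Exceeding it by a constant requires
exponentially many evaluations, already for non-negative variables. For bound-constrained
quadratic programs with complementarity constraints and each fixed $\kappa\ge10$, we find the
polynomial-time threshold in closed form: a randomized algorithm approaches it and exceeding it
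by a constant is NP-hard. This threshold is asymptotic to
$(\sqrt{2/\pi}+\sqrt{3/2+1/\pi})^2/\kappa\approx4.607/\kappa$. Both thresholds are approached
by the Telescopic Method from suitable initial points.
\end{abstract}

\section{Introduction} \label{intro}

This paper concerns the problem with \emph{partitioned cardinality constraints} (PCC),
\begin{equation} \label{pcc}
\Minimize f(x) \mbox{ subject to } a\le x\le b \mbox{ and } \|\vx_\nu\|_0\le p_\nu,
\quad \nu=1,\ldots,N.
\end{equation}
Here $x\in\R^n$ is split into blocks $\vx_\nu\in\R^{n_\nu}$, $\|\cdot\|_0$ counts non-null
entries, $p_\nu\in\{1,\ldots,n_\nu\}$, and the bounds may be infinite. A block with $n_\nu=2$,
$p_\nu=1$ and bounds $[0,+\infty)$ is a \emph{complementarity pair}.

Birgin and Mart\'{\i}nez \cite{bm} introduced the Telescopic Method for~(\ref{pcc}). It combines
bound-constrained iterations with swaps of one variable for another in the same block, and all
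its limit points are B-stationary. We study how far this guarantee can be strengthened in the
direction of global optimality.

\paragraph{Motivation.}
In the experiments of \cite{bm}, the obstacle was the presence of poor B-stationary points, and
the outcome depended strongly on the initial point. B-stationarity alone says nothing about the
objective value, even in the best conditioned case. For example, on one complementarity pair,
$(\varepsilon,0)$ is B-stationary for $(x_1-\varepsilon)^2+(x_2-1)^2$, $0<\varepsilon<1$, and
achieves a fraction $\varepsilon^2$ of the best decrease from the origin.

We measure a feasible point $x$ by the ratio $(f(0)-f(x))/(f(0)-f^*)$, where $f^*$ is the
optimal value. In least squares, $f(0)-f(x)$ is the explained sum of squares. In portfolio
selection, it is the advantage over buying no risky asset.

\paragraph{Contributions.}
We assume that the origin is feasible and that $f$ is $\mu$-strongly convex with $L$-Lipschitz
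gradient, where $\mu$ and $L$ are known. Let $\kappa=L/\mu$.

(i) Started at a projected gradient step from the origin, the Telescopic Method has worst-case
ratio exactly $1/\kappa$. The hard thresholding start of \cite{bm} does not guarantee more. The
examples resist exact minimization on the faces and simultaneous swaps in a small fixed
fraction of the blocks (Section~\ref{swaps}).

(ii) If $p_\nu=\alpha n_\nu$ for all $\nu$, the threshold for methods based on evaluations is
\begin{equation} \label{rhoE}
\rho_E(\kappa,\alpha)=\frac{1}{1+(\kappa-1)(1-\alpha)}.
\end{equation}
The ratio $(1-\varepsilon)\rho_E$ is obtained, for arbitrary bounds, with
$O(\kappa^4\varepsilon^{-1}\ln(2/\varepsilon))$ gradients (Theorem~\ref{teoEup}). For
non-negative variables and fixed $\kappa$ and $\varepsilon$, the ratio $\rho_E+\varepsilon$
requires a number of evaluations that is exponential in $\sum_\nu p_\nu$, even with
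randomization (Theorem~\ref{teoElow}).

(iii) Our main result concerns explicitly given quadratic functions with bounds and
complementarity pairs. Let $m=\sqrt{2/\pi}$ and $q=1-m^2$, let $r\in(m,\sqrt\kappa)$ solve the
quadratic equation
\begin{equation} \label{eqr}
2(r-m)^2=\Big(1-\frac{r^2}{\kappa}\Big)\Big(3+m^2+\frac q\kappa\Big),
\quad\mbox{and let}\quad \rho_Q(\kappa)=\frac{r^2}{\kappa}.
\end{equation}
For fixed $\kappa\ge10$ and $\varepsilon>0$, the ratio $\rho_Q-\varepsilon$ is obtained in
randomized polynomial time (Theorem~\ref{teoQup}). For fixed $\kappa\ge2$ and $\varepsilon>0$,
obtaining $\rho_Q+\varepsilon$ is NP-hard (Theorem~\ref{teoQlow}).

The algorithms in (ii) and (iii) supply initial points for the Telescopic Method, whose limit
points are then B-stationary and have the stated ratios. Table~\ref{tab} compares the three
ratios for complementarity constraints.

\begin{table}[ht!]
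\centering
\small
\begin{tabular}{lcccc}
\hline
 & ratio $\rho$ & $\kappa=10$ & $\kappa=100$ & $\lim_{\kappa\to\infty}\kappa\rho$\\
\hline
swaps after one gradient step & $1/\kappa$ & 0.100 & 0.0100 & 1\\
evaluations of a general $f$ & $2/(\kappa+1)$ & 0.182 & 0.0198 & 2\\
polynomial time, quadratic $f$ & $\rho_Q(\kappa)$ & 0.356 & 0.0448 & 4.607\\
\hline
\end{tabular}
\caption{Sharp ratios for complementarity constraints (the last one for $\kappa\ge10$).}
\label{tab}
\end{table}

\paragraph{Related work on cardinality constraints.}
Our measure is the usual one in subset selection \cite{dk}. For problems without bounds, greedy
selection gives $1-\exp(-1/\kappa)$ under one cardinality constraint \cite{ekdn}. Under matroid
constraints, which include those of~(\ref{pcc}), a randomized greedy method gives
$(1+\kappa)^{-2}$ \cite{cfk} and single swaps give $\kappa^{-2}$ \cite{fujii}. These results
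need only restricted versions of $\mu$ and $L$. Our constants are global, and the ratios in
(ii) and (iii) exceed $1/\kappa$.

The lower bounds of \cite{hfwk,fw26} concern general weakly submodular set functions, and the
latter concerns only the greedy method. Lin, Mirrokni and Woodruff \cite{lmw} consider sparse
least squares. Under a small-set expansion hypothesis, they bound from below the enlargement of
the support that is needed to approach the optimal value. Here the constraints must hold exactly.

\paragraph{Related work on complementarity constraints.}
The methods of \cite{kllm,hlzz} and the extension of the Telescopic Method to general
constraints \cite{bmal} are designed for B-stationarity. We are not aware of earlier matching
bounds on the ratio for complementarity pairs, or for a prescribed fraction $\alpha$.

\paragraph{Origin of the techniques.}
Section~\ref{eval} applies conditional gradient steps \cite{frankwolfe} to a form of the
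perspective relaxation, for which see \cite{afs,pwe}; randomized rounding of this relaxation
appears in \cite{pwe}. Hiding a random solution in a symmetric function is an idea from
submodular maximization \cite{fmv}.

Section~\ref{quad} uses Gaussian rounding of a semidefinite relaxation \cite{gw,nest} and
isolates the linear part of the rounding, as Rietz \cite{rietz} does. That such roundings and
hardness reductions should match is the principle behind \cite{rag}. The closest earlier result
is the tight NP-hardness of the little Grothendieck problem by Bri\"et, Regev and Saket
\cite{brs}, which builds on \cite{grsw}, and Lemma~\ref{lemsub} is their argument. The
ingredients specific to our problem are the change of probabilities in Lemma~\ref{lemround},
the Gaussian inequality of Lemma~\ref{lemgauss}, and the instances of Theorem~\ref{teoQlow}.

\medskip
Section~\ref{probl} fixes the assumptions. Sections~\ref{swaps}, \ref{eval} and~\ref{quad}
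prove (i), (ii) and (iii), respectively. Section~\ref{concl} lists what remains open.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e^i$ for the canonical
vectors, $1_S$ for the indicator of $S$, $\#S$ for its cardinality, and $t_+=\max\{t,0\}$.
The set of points of $\Om$ nearest to $x$ is $P_\Om(x)$.

\section{The problem and its quality measure} \label{probl}

In this section we normalize the problem and recall what we need from \cite{bm}. Let $\Om$ be
the feasible set of~(\ref{pcc}). A \emph{face} is the box obtained by selecting $p_\nu$
variables in each block and fixing the others at zero.

\begin{assump} \label{abox}
For all $i$, $a_i\le0\le b_i$ and $a_i<b_i$.
\end{assump}

\begin{assump} \label{aconv}
We have $\kappa>1$, and $f$ belongs to the class $\Fk$ of differentiable functions on $\R^n$
such that $f(0)=0$ and, for all $x,y\in\R^n$,
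\begin{equation} \label{class}
\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\kappa\|y-x\|^2.
\end{equation}
\end{assump}

Both assumptions hold throughout. A $\mu$-strongly convex function with $L$-Lipschitz gradient
is brought into $\mathcal F_{L/\mu}$ by subtracting $f(0)$ and dividing by $\mu/2$, which does
not change the ratio. Note that $f^*\le0$ and that $tx\in\Om$ for $x\in\Om$ and $t\in[0,1]$.
A point of $P_\Om(x)$ is found by projecting each coordinate onto its bounds and keeping, in
each block, the $p_\nu$ coordinates that reduce the squared distance the most.

\begin{defi}
A point $x\in\Om$ is \emph{$\rho$-approximate} if $f(x)\le\rho f^*$.
\end{defi}

\begin{rem} \label{remtel}
A point $x\in\Om$ is B-stationary if $\nabla f(x)^Td\ge0$ for all $d$ in the tangent cone of
$\Om$ at $x$. Our assumptions imply Assumptions A1--A3 of \cite{bm}. Suppose that the solver
used on the faces satisfies A4--A6 there. Then the Telescopic Method generates a bounded
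feasible sequence with non-increasing objective values, whose limit points are B-stationary
\cite[Lemma~6.1 and Theorem~6.4]{bm}. Hence, if $x^0$ is $\rho$-approximate, every limit point is
both B-stationary and $\rho$-approximate.
\end{rem}

\section{The ratio guaranteed by swaps} \label{swaps}

In this section we show that swaps add nothing, in the worst case, to one gradient step. The
first bound is elementary and is similar to the analysis of oblivious selection in \cite{dk}.

\begin{prop} \label{propone}
Every $x^0\in P_\Om(-\nabla f(0)/(2\kappa))$ is $(1/\kappa)$-approximate.
\end{prop}

\begin{proof}
The point $x^0$ minimizes $\nabla f(0)^Tx+\kappa\|x\|^2$ on $\Om$. Let $x^*$ be a global
minimizer. Comparing $x^0$ with $x^*/\kappa$ and using~(\ref{class}) twice gives
$f(x^0)\le(\nabla f(0)^Tx^*+\|x^*\|^2)/\kappa\le f^*/\kappa$.
\end{proof}

Two rules for the initial face are used in \cite{bm}. The \emph{gradient rule} selects the
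variables with the largest projected derivatives, in modulus, at the origin. \emph{Hard
thresholding} selects the largest entries, in modulus, of the minimizer without cardinality
constraints.

\begin{prop} \label{propex}
Let $\eta\in(0,1]$ and $N\ge\kappa/\eta$. For each of the two rules there is a quadratic
$f\in\Fk$ on $N$ complementarity pairs such that the minimizer $x^0$ on the selected face
satisfies $f(x^0)/f^*\le(1+\eta)^2/\kappa$. Moreover, $f>f(x^0)$ on every other face that
differs from the selected one in at most $\eta N/\kappa$ pairs. For the gradient rule, $x^0$ is
the point of Proposition~\ref{propone}.
\end{prop}

\begin{proof}
Write the pairs as $(y_\nu,z_\nu)$ and, for $c>0$, let
\[
f(y,z)=\kappa\|y\|^2+\kappa\|z\|^2-\frac{\kappa-1}{N}(e^Tz)^2-2c\,e^Ty-2e^Tz.
\]
The eigenvalues of the quadratic form are $1$ and $\kappa$. On a face that selects $z_\nu$ in
$\theta N$ pairs, the selected $z_\nu$ are equal at the minimizer, by symmetry. The minimum on
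that face is therefore $-Nd(\theta)$, where
\[
d(\theta)=\frac{(1-\theta)c^2}{\kappa}+\frac{\theta}{\kappa-(\kappa-1)\theta}.
\]

Let $c=1+\eta$. The gradient rule selects $\theta=0$, with $x^0=(ce/\kappa,0)$, and
$d(0)/d(1)=(1+\eta)^2/\kappa$. For $0<\theta\le\eta/\kappa$ we have
$\kappa/(\kappa-(\kappa-1)\theta)\le1/(1-\eta/4)<c^2$, so $d(\theta)<d(0)$.

Let $c=\kappa/(1+\eta)$. The unconstrained minimizer is $(e/(1+\eta),e)$, so hard thresholding
selects $\theta=1$, and $d(1)/d(0)=(1+\eta)^2/\kappa$. For $0<t\le\eta/\kappa$,
\[
d(1-t)-d(1)=\kappa t\left[\frac1{(1+\eta)^2}-\frac1{1+(\kappa-1)t}\right]<0. \qedhere
\]
\end{proof}

In both examples, the Telescopic Method started at $x^0$ stays there, with or without the
look-ahead strategy of \cite{bm}.

\section{Methods based on evaluations} \label{eval}

In this section we prove that~(\ref{rhoE}) is the threshold for general functions in $\Fk$. We
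write $\rho=\rho_E(\kappa,\alpha)$, where $\alpha\in(0,1]$.

\subsection{Computing an initial point}

\noindent
{\bf Algorithm \ref{eval}.1.}
Given $\varepsilon\in(0,1)$, set $\theta=\varepsilon/(32\kappa^4)$,
$T=\lceil\theta^{-1}\ln(2/\varepsilon)\rceil$ and $u^0=0$.

\noindent
{\bf Step 1 (Relaxation).} For $j=0,\ldots,T-1$, compute
$s^j\in P_\Om(u^j-\nabla f(u^j)/2)$ and $u^{j+1}=(1-\theta)u^j+\theta s^j$.

\noindent
{\bf Step 2 (Shrinking and projection).} Set $w=\rho u^T$ and return a point of
$P_\Om(w-\nabla f(w)/(2\kappa))$.

\bigskip
Let $h=f-\|\cdot\|^2$. By~(\ref{class}), $h$ is convex, $h(0)=0$, and $\nabla h$ is Lipschitz
with constant $2(\kappa-1)$. For a random vector $X$ with finitely many values, all in $\Om$,
define
\[
\Phi(X)=h(\E X)+\E\|X\|^2.
\]

\begin{lem} \label{lemround}
Assume that $p_\nu\ge\alpha n_\nu$ for all $\nu$, and let $w=\rho\,\E X$. Then every
$x\in P_\Om(w-\nabla f(w)/(2\kappa))$ satisfies $f(x)\le\rho\,\Phi(X)$.
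\end{lem}

\begin{proof}
Let $u=\E X$ and $z_i=\Prob(X_i\ne0)$. The sum of the $z_i$ over block $\nu$ is at most $p_\nu$.
If $z_i=0$, then $u_i=0$. Otherwise $u_i/z_i=\E[X_i\mid X_i\ne0]\in[a_i,b_i]$ and
$u_i^2/z_i\le\E X_i^2$. Define
\[
\psi(z)=\frac{\rho\kappa z}{1+\rho(\kappa-1)z}.
\]
On $[0,1]$, $\psi$ is increasing and concave, and $\rho z\le\psi(z)\le1$. By~(\ref{rhoE}),
$\psi(\alpha)=\alpha$, so $\psi(z)\le z$ for $z\ge\alpha$. By Jensen's inequality, the sum of
the $\psi(z_i)$ over block $\nu$ is at most $n_\nu\psi(p_\nu/n_\nu)\le p_\nu$.

The polytope of vectors in $[0,1]^n$ with block sums at most $p_\nu$ has integer vertices. Hence
there is a random set $S$, with at most $p_\nu$ indices in each block $\nu$, such that
$\Prob(i\in S)=\psi(z_i)$. Let $Y_i=w_i/\psi(z_i)$ for $i\in S$ and $Y_i=0$ otherwise. For
$i\in S$, $Y_i$ lies between $0$ and $u_i/z_i$, so $Y\in\Om$. Moreover, $\E Y=w$ and, if $z_i>0$,
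\[
\kappa\,\E Y_i^2=\frac{\kappa\rho^2u_i^2}{\psi(z_i)}=\frac{\rho u_i^2}{z_i}+(\kappa-1)w_i^2.
\]
The point $x$ minimizes on $\Om$ the upper bound $f(w)+\nabla f(w)^T(y-w)+\kappa\|y-w\|^2$
for $f(y)$. Taking the expectation of this bound at $y=Y$,
\begin{align*}
f(x)&\le f(w)+\kappa\,\E\|Y-w\|^2=h(w)+\kappa\,\E\|Y\|^2-(\kappa-1)\|w\|^2\\
&\le\rho h(u)+\rho\,\E\|X\|^2. \qedhere
\end{align*}
\end{proof}

\begin{teo} \label{teoEup}
Assume that $p_\nu\ge\alpha n_\nu$ for all $\nu$. For every $f\in\Fk$,
Algorithm~\ref{eval}.1 returns a $(1-\varepsilon)\rho_E(\kappa,\alpha)$-approximate point after
$T+1$ gradient evaluations, all within the bounds.
\end{teo}

\begin{proof}
Let $X^0=0$, and let $X^{j+1}$ equal $s^j$ with probability $\theta$ and be distributed as $X^j$
otherwise. Then $\E X^j=u^j$. Write $\Phi_j=\Phi(X^j)$ and $G=-f^*$. For $s\in\Om$, the
inequality $f(s/(2\kappa))\ge-G$ and~(\ref{class}) give
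\begin{equation} \label{lin}
-\nabla h(0)^Ts\le2\kappa G+\|s\|^2/2.
\end{equation}

Suppose that $\Phi_j\le0$, as is the case for $j=0$, and write $u=u^j$, $s=s^j$. By convexity
and~(\ref{lin}), $\Phi_j\ge-2\kappa G+\E\|X^j\|^2/2$, so $\|u\|^2\le4\kappa G$. The point $s$
minimizes $\nabla h(u)^Ty+\|y\|^2$ on $\Om$, and in particular on the segment from $0$ to $s$.
Therefore,
\[
2\|s\|^2\le-\nabla h(u)^Ts\le2\kappa G+\|s\|^2/2+2(\kappa-1)\|u\|\|s\|.
\]
This gives $\|s\|^2\le2\kappa G+2(\kappa-1)^2\|u\|^2$, and so
$\|s-u\|^2\le2\|s\|^2+2\|u\|^2\le16\kappa^3G$.

Comparing $s$ with a global minimizer and using the convexity of $h$, we also have
$h(u)+\nabla h(u)^T(s-u)+\|s\|^2\le-G$. Consequently,
\[
\Phi_{j+1}\le(1-\theta)\Phi_j-\theta G+(\kappa-1)\theta^2\|s-u\|^2
\le(1-\theta)\Phi_j-\theta(1-\varepsilon/2)G.
\]
By induction, $\Phi_j\le-(1-(1-\theta)^j)(1-\varepsilon/2)G\le0$ for all $j$. Thus
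$\Phi_T\le(1-\varepsilon)f^*$, and Lemma~\ref{lemround} completes the proof.
\end{proof}

\subsection{The lower bound}

An \emph{evaluation} at $x\in\R^n$ returns $f(x)$, $\nabla f(x)$, and possibly other local
information, such as higher derivatives where they exist. We require only that two functions
that coincide near $x$ give the same answer. The point $x$ need not be feasible.

\begin{teo} \label{teoElow}
Assume that $p_\nu=\alpha n_\nu$ for all $\nu$ and that $b\ge e$. Let $p=\sum_\nu p_\nu$ and
$\varepsilon\in(0,1]$. For every method, possibly randomized, that performs at most $T$
evaluations, there is $f\in\Fk$ on which it returns a
$(\rho_E(\kappa,\alpha)+\varepsilon)$-approximate point with probability at most
\[
(T+1)\exp\left(-\frac{\varepsilon^2p}{9\kappa^2}\right).
\]
\end{teo}

\begin{proof}
Let $\eta=\varepsilon/(3\kappa)$ and let $\Pi$ be the orthogonal projector onto $e^\perp$. Let
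$S$ consist of a uniformly random set of $p_\nu$ indices from each block, chosen independently.
Define $C_0=\{x\mid\|\Pi x\|\le\eta\sqrt p\}$, and let $C_S$ be the closed convex hull of
$C_0\cup\{1_S\}$. Let $f_0$ and $f_S$ be the functions
\[
\|x\|^2-2e^Tx+(\kappa-1)\dist(x,C)^2
\]
with $C=C_0$ and $C=C_S$, respectively. The squared distance to a closed convex set is convex
and has a $2$-Lipschitz gradient, so both belong to $\Fk$. Also, $1_S\in\Om$ and $f_S(1_S)=-p$.

\emph{Values of $f_0$.} Let $x\in\Om$ and $\|x\|=t\sqrt p$. Since $x$ has at most $p=\alpha n$
non-null entries, $|e^Tx|\le tp$ and $\|\Pi x\|^2\ge(1-\alpha)t^2p$. Hence
$\dist(x,C_0)^2=(\|\Pi x\|-\eta\sqrt p)_+^2\ge p((1-\alpha)t^2-2\eta t)$, and
\begin{equation} \label{f0}
-\frac{f_0(x)}{p}\le2t(1+\kappa\eta)-\frac{t^2}{\rho}
\le\rho(1+\varepsilon/3)^2<\rho+\varepsilon.
\end{equation}

\emph{Where $f_0$ and $f_S$ coincide.} For $\Pi x\ne0$, let $d(x)=\Pi x/\|\Pi x\|$. We say that
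$x$ \emph{exposes} $S$ if $\Pi x\ne0$ and $d(x)^T1_S\ge\eta\sqrt p$. We claim that, if $x$ does
not expose $S$, then $f_S=f_0$ near $x$. If $\Pi x=0$, this holds because $x$ is interior to
$C_0$. Otherwise, for all $x'$ near $x$, the half-space $\{y\mid d(x')^Ty\le\eta\sqrt p\}$
contains $C_0$ and $1_S$, hence $C_S$. Thus
\[
\dist(x',C_S)\ge(\|\Pi x'\|-\eta\sqrt p)_+=\dist(x',C_0).
\]
The reverse inequality follows from $C_0\subseteq C_S$.

\emph{Probability of exposure.} Fix a unit vector $d\perp e$ and write
$d^T1_S=\sum_id_i([1_S]_i-\alpha)=Z_++Z_-$, separating the positive and the negative $d_i$. The
entries of $1_S$ are negatively associated \cite{jp}. In particular, for non-negative functions
of distinct entries that are all increasing or all decreasing, the expectation of the product is
at most the product of the expectations. With Hoeffding's lemma and the Cauchy--Schwarz
inequality, this gives, for $\lambda>0$,
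\[
\E\exp(\lambda d^T1_S)\le\big(\E\exp(2\lambda Z_+)\,\E\exp(2\lambda Z_-)\big)^{1/2}
\le\exp(\lambda^2/4).
\]
Taking $\lambda=2\eta\sqrt p$, a fixed point exposes $S$ with probability at most
$\exp(-\eta^2p)$.

\emph{Conclusion.} Fix the random choices of the method and run it on $f_0$. Its evaluation
points and its output do not depend on $S$. Except with probability $(T+1)\exp(-\eta^2p)$, none
of them exposes $S$. In that case the run on $f_S$ is identical, and $f_S=f_0$ at the output.
By~(\ref{f0}), the output is not $(\rho+\varepsilon)$-approximate for $f_S$. Averaging over the
random choices of the method, the bound holds for some fixed $S$.
\end{proof}

For $N$ complementarity pairs, $\alpha=1/2$, $p=N$ and $\rho_E=2/(\kappa+1)$.

\section{Quadratic programs with complementarity constraints} \label{quad}

In this section we determine the threshold for the problem
\begin{equation} \label{qpcc}
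\Minimize f(x)=x^TQx-2c^Tx \mbox{ subject to } x\in\Om,
\end{equation}
where the data are rational, $I\preceq Q\preceq\kappa I$, and each block either is a
complementarity pair or has $p_\nu=n_\nu$. The functions of Theorem~\ref{teoElow} are not
quadratic, and here a larger ratio is possible. From now on, $m$, $q$ and $r$ are as
in~(\ref{eqr}), $\rho=\rho_Q(\kappa)=r^2/\kappa$, and
\[
\sigma=\frac{2rm+q}{2+q/\kappa}.
\]
The two identities below are what make the algorithm and the lower bound meet.

\begin{lem} \label{lemconst}
Let $\kappa\ge2$. Equation~(\ref{eqr}) has a unique root $r\in(m,\sqrt\kappa)$, and
$1<rm<\sigma<\kappa$. If $\kappa\ge10$, then $r>1.88$. Moreover,
\begin{equation} \label{ident}
2(\sigma-rm)=q(1-\sigma/\kappa)
\quad\mbox{and}\quad
r^2+\rho-1=\sigma+rm(1-\sigma/\kappa).
\end{equation}
\end{lem}

\begin{proof}
On $[m,\sqrt\kappa]$, the left-hand side of the equation increases from zero and the right-hand
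side decreases to zero. At $1.26$, the former is below $0.43$ and the latter is above $0.74$, so
$r>1.26>1/m$. At $1.88$ and for $\kappa\ge10$, they are below $2.342$ and above $2.351$,
respectively.

The first identity restates the definition of $\sigma$. Since $rm<r^2<\kappa$, we have
$1-\sigma/\kappa=2(1-rm/\kappa)/(2+q/\kappa)>0$, and hence $rm<\sigma<\kappa$. After
multiplication by $2+q/\kappa$, the second identity reads
$(r^2+\rho-1)(2+q/\kappa)=4rm+q-2\rho m^2$, which is a rearrangement of~(\ref{eqr}).
\end{proof}

As $\kappa\to\infty$, (\ref{eqr}) gives
$r\to m+\sqrt{(3+m^2)/2}=\sqrt{2/\pi}+\sqrt{3/2+1/\pi}$.

\subsection{A Gaussian inequality}

We will choose the non-null variable of a pair by comparing a standard normal variable $\gamma$
with a threshold. The next lemma provides the threshold. Its parameter $\omega$ measures the
imbalance of the pair, and equality holds in the balanced case $\omega=1$.

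\begin{lem} \label{lemgauss}
Let $\kappa\ge10$, $\omega_1=\omega>0$ and $\omega_2=1/\omega$. There exist $\tau\in\R$ and
functions $\varphi_1,\varphi_2\ge0$, vanishing on $(-\infty,\tau]$ and $(-\infty,-\tau]$,
respectively, such that $\E\varphi_i(\gamma)=1$ and, with $h_i=\E[\gamma\varphi_i(\gamma)]$,
\begin{equation} \label{key}
r^2\Var\varphi_i(\gamma)+\rho(1+h_i^2)-1\le2r\omega_ih_i,\quad i=1,2.
\end{equation}
\end{lem}

\begin{proof}
\emph{Constants.} Let $h_0=\sigma/r$, $\delta_0=h_0-m$, $W=2r^2\delta_0^2/q$ and
$\beta=m^2/q\in(1.75,1.752)$. By Lemma~\ref{lemconst},
\begin{equation} \label{c1}
0<r\delta_0<q/2,\quad W=r\delta_0-\rho h_0\delta_0,\quad r^2+\rho-1+W+\rho h_0^2=2rh_0.
\end{equation}
Since $r>1.88$, $\kappa\ge10$, $0.7978<m<0.7979$ and $q<0.3634$, it follows that
\begin{equation} \label{c2}
\delta_0<0.1,\quad h_0<0.9,\quad \frac{\delta_0}{q}<0.27,\quad
\frac{\rho h_0\delta_0}{2r}<0.0082,\quad \frac{1-\rho}{r}>0.339.
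\end{equation}
For the last bound, (\ref{eqr}) gives $(1-\rho)/r\ge2(r-m)^2/(3.673\,r)$, which increases with $r$.

\emph{Truncated moments.} For $t\in(-1,1)$, define $\tau=\tau(t)$ by
$\Prob(\gamma>\tau)=(1+t)/2$, so that $\tau(-t)=-\tau(t)$. Let
\[
J=m\exp(-\tau^2/2),\quad M=\E[\gamma\mid\gamma>\tau]=\frac{J}{1+t},\quad
D=\E[(\gamma-M)^21_{\gamma>\tau}].
\]
Differentiation with respect to $t$ gives $\tau'=-1/J$, $J'=\tau$, $(J^2)''=2\tau^2-2$ and
$D'=(M-\tau)^2/2$. We claim that
\begin{equation} \label{mom}
m^2-t^2\le J^2\le m^2(1-t^2),\quad J\ge m(1-t^2),\quad D\ge\frac q2(1+\beta t).
\end{equation}
The first inequality follows from $(J^2)''\ge-2$. The even functions $m^2(1-t^2)-J^2$ and
$J-m(1-t^2)$ vanish at $0$ together with their derivatives, tend to zero at $1$, and have
concave derivatives on $[0,1)$. Thus they first increase and then decrease there, and are
non-negative. Finally, the mean excess $M-\tau$ decreases with $\tau$, because the normal
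density is log-concave. So $D$ is convex in $t$, with $D(0)=q/2$ and $D'(0)=m^2/2$.

\emph{A family of functions.} For $|t|\le0.9$, let
\[
\delta=\delta_0\frac{(1+\beta t)_+}{1+t},\qquad
\varphi^t(\gamma)=\left[\frac2{1+t}+\frac\delta D(\gamma-M)\right]1_{\gamma>\tau}.
\]
By~(\ref{mom}) and the inequality $1+\beta t\le(1+t)(1+(\beta-1)t)$,
\begin{equation} \label{del}
\frac\delta D\le\frac{2\delta_0}{q(1+t)}\quad\mbox{and}\quad\delta\le\delta_0(1+(\beta-1)t).
\end{equation}
Since $M-\tau\le m-\tau(0.9)<2.5$ and $\delta_0/q<0.27$, we have $\varphi^t\ge0$. Also,
\[
\E\varphi^t=1,\quad h:=\E[\gamma\varphi^t]=M+\delta,\quad
\Var\varphi^t=\frac{1-t}{1+t}+\frac{\delta^2}{D}.
\]
Define the continuous functions
\[
\Psi(t)=\frac{1+t}{2r}\left[r^2\Var\varphi^t+\rho(1+h^2)-1\right],\quad
\Theta(t)=(1+t)h=J+\delta_0(1+\beta t)_+.
\]
Then $\Theta>0$, and $\varphi^t$ satisfies~(\ref{key}) with parameter $\omega_i$ if and only if
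$\Psi(t)/\Theta(t)\le\omega_i$. By~(\ref{c1}), $\Psi(0)=\Theta(0)=h_0$.

\emph{An upper bound for $\Psi$.} By the Cauchy--Schwarz inequality,
$h^2\le h_0(M^2/m+\delta^2/\delta_0)$. By~(\ref{mom}), $(1+t)M^2\le m^2(1-t)$. By~(\ref{del})
and the inequality of the arithmetic and geometric means,
$(1+t)\delta^2\le\delta_0^2(1+(\beta-\frac12)t)^2$. Using~(\ref{del}) also for $\delta^2/D$,
\begin{align*}
2r\Psi(t)\le{}&r^2(1-t)-(1-\rho)(1+t)+W(1+(\beta-1)t)\\
&+\rho h_0\left[m(1-t)+\delta_0\big(1+(\beta-\tfrac12)t\big)^2\right].
\end{align*}
By~(\ref{c1}), this says that $\Psi(t)\le h_0-c_1t+c_2t^2$, where, by~(\ref{c2}),
\begin{align*}
c_1&=m+\frac{1-\rho}{r}+\Big(1-\frac\beta2\Big)\delta_0-\beta\,\frac{\rho h_0\delta_0}{2r}>1.12,\\
c_2&=\Big(\beta-\frac12\Big)^2\frac{\rho h_0\delta_0}{2r}\in(0,0.013).
\end{align*}
In particular, $\Psi(0.9)<0$.

\emph{Choice of $t$.} By symmetry, we may assume that $\omega\le1$. By continuity, there is
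$t\in[0,0.9)$ with $\Psi(t)/\Theta(t)=\omega$. Since $\Psi(t)>0$,
\[
\Psi(t)\Psi(-t)\le(h_0+c_2t^2)^2-c_1^2t^2\le h_0^2-1.23\,t^2.
\]
On the other hand, by~(\ref{mom}) and~(\ref{c2}),
\begin{align*}
\Theta(t)\Theta(-t)&\ge(J+\delta_0)^2-\beta^2\delta_0^2t^2\\
&\ge h_0^2-(1+2m\delta_0+\beta^2\delta_0^2)t^2\ge h_0^2-1.2\,t^2.
\end{align*}
Therefore $\Psi(-t)/\Theta(-t)\le1/\omega$. We take $\tau=\tau(t)$, $\varphi_1=\varphi^t$ and
$\varphi_2=\varphi^{-t}$.
\end{proof}

\subsection{Computing an initial point}

The standard semidefinite relaxation of~(\ref{qpcc}), whose optimal value is at most $f^*$, is
\begin{equation} \label{sdp}
\begin{array}{l}
\Minimize\ \mathrm{val}(u,X)=\tr(QX)-2c^Tu\\[2pt]
\mbox{subject to } X\succeq uu^T,\quad a\le u\le b,\quad X_{ij}=0\mbox{ for every pair }(i,j).
\end{array}
\end{equation}

\noindent
{\bf Algorithm \ref{quad}.1.} Let $(u,X)$ be feasible for~(\ref{sdp}).

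\noindent
{\bf Step 1 (Sampling).} Draw a centered Gaussian vector $Z$ with covariance $X-uu^T$.

\noindent
{\bf Step 2 (Choice of the face).} For each pair $(i,j)$ with $u_iu_j=0$, select a variable with
the larger entry of $u$. For each other pair, let $\gamma_i=Z_i/\sqrt{\Var Z_i}$, and let $\tau$
be given by Lemma~\ref{lemgauss} for $\omega=\sqrt{\Var Z_i}/u_i$. Select $i$ if $\gamma_i>\tau$
and $j$ otherwise.

\noindent
{\bf Step 3 (Minimization).} Return the minimizer $x$ of $f$ on the selected face.

\bigskip
Step~2 is well defined, since $\E Z_iZ_j=-u_iu_j\ne0$ implies $\Var Z_i>0$.

\begin{lem} \label{lemsdp}
If $\kappa\ge10$, the output of Algorithm~\ref{quad}.1 satisfies
$\E f(x)\le\rho\,\mathrm{val}(u,X)$.
\end{lem}

\begin{proof}
We construct a comparison point $Y$ in the selected face. For a pair $(i,j)$ with $u_iu_j>0$,
let $\gamma_j=-\gamma_i$, and denote by $(\varphi_i,\omega_i,h_i)$ and
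$(\varphi_j,\omega_j,h_j)$ the first and the second triple of Lemma~\ref{lemgauss}. Then
\[
\E[Z_i\gamma_i]=\omega_iu_i\quad\mbox{and}\quad
\E[Z_j\gamma_j]=\frac{u_iu_j}{\omega u_i}=\omega_ju_j.
\]
For every other variable, let $\varphi_i\equiv1$ and $\gamma_i=\omega_i=h_i=0$, so
that~(\ref{key}) still holds. Define $Y_i=\rho u_i\varphi_i(\gamma_i)$. Then $Y$ belongs to the
selected face and $\E Y=\rho u$.

Write $Y=\rho u+\Lambda+\Delta$, where $\Lambda_i=\rho u_ih_i\gamma_i$. Each $\Delta_i$ is a
function of $\gamma_i$ with $\E\Delta_i=\E[\Delta_i\gamma_i]=0$. Each entry of $\Lambda$ is a
multiple of $\gamma_i$ plus a variable independent of $\gamma_i$. Hence $\Delta$ and $\Lambda$
are uncorrelated, and
\[
\E Y^TQY=\rho^2u^TQu+\E\Lambda^TQ\Lambda+\E\Delta^TQ\Delta.
\]

For $\lambda\in[1,\kappa]$, we have $(\kappa+1-\lambda)\rho\lambda\ge\rho\kappa=r^2$.
Diagonalizing $Q$, we deduce that
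$y^TQy\le\rho z^TQz+(\kappa+1)\|y\|^2-2r\,y^Tz$ for all $y,z\in\R^n$. This inequality and
$I\preceq Q\preceq\kappa I$ give
\begin{align*}
\rho^2u^TQu&\le\rho\,u^TQu-\rho(1-\rho)\|u\|^2,\\
\E\Lambda^TQ\Lambda&\le\rho\,\E Z^TQZ+\rho\sum_iu_i^2\left[(r^2+\rho)h_i^2-2r\omega_ih_i\right],\\
\E\Delta^TQ\Delta&\le\kappa\,\E\|\Delta\|^2=\rho\sum_iu_i^2\,r^2(\Var\varphi_i-h_i^2).
\end{align*}
Adding these bounds and using $u^TQu+\E Z^TQZ=\tr(QX)$, we obtain
\begin{equation} \label{sum}
\E f(Y)\le\rho\,\mathrm{val}(u,X)
+\rho\sum_iu_i^2\left[r^2\Var\varphi_i+\rho(1+h_i^2)-1-2r\omega_ih_i\right].
\end{equation}
The brackets are non-positive by~(\ref{key}), and $f(x)\le f(Y)$.
\end{proof}

\begin{teo} \label{teoQup}
For fixed $\kappa\ge10$ and $\varepsilon\in(0,\rho_Q(\kappa))$, a randomized polynomial-time
algorithm finds a $(\rho_Q(\kappa)-\varepsilon)$-approximate point of~(\ref{qpcc}) with
probability at least $2/3$.
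\end{teo}

\begin{proof}
It remains to control the precision and the probability of success. Let
$\varepsilon'=\varepsilon/12$. Proposition~\ref{propone} determines $|f^*|$ within a factor
$\kappa$. If $f^*=0$, we return the origin.

Problem~(\ref{sdp}) has a strictly feasible point, with $u$ interior to the bounds and $X$
diagonal and large. Its points of non-positive value satisfy $\tr X\le4\|c\|^2$. Thus the
ellipsoid method \cite{gls} finds, in polynomial time, a feasible $(u,X)$ with
$\mathrm{val}(u,X)\le(1-\varepsilon')f^*$. The point $(u/2,X/4)$ is also feasible, and its value
is $\mathrm{val}(u,X)/2-\tr(QX)/4\le-\|u\|^2/4$. Lemma~\ref{lemsdp} applied to this point gives
$\rho\|u\|^2\le4|f^*|$.

On $[-0.9,0.9]$, the quotient $\Psi/\Theta$ is uniformly continuous and $h$ is bounded. So, if
an error $\varepsilon'$ is allowed in~(\ref{key}), the parameter $t$ of Lemma~\ref{lemgauss} can
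be found by testing a finite set that depends only on $\kappa$ and $\varepsilon$.
By~(\ref{sum}), this costs at most $4\varepsilon'|f^*|$. The face then depends on comparisons of
standard normal variables with fixed numbers, and polynomially many bits reproduce its
distribution within $\varepsilon'$ in total variation. Step~3 is a convex quadratic program,
which is solvable exactly in polynomial time.

The resulting ratio $f(x)/f^*$ lies in $[0,1]$ and has expectation at least
$\rho-6\varepsilon'=\rho-\varepsilon/2$. Hence it is at least $\rho-\varepsilon$ with
probability at least $\varepsilon/2$. We return the best of $\lceil4/\varepsilon\rceil$
independent runs.
\end{proof}

\subsection{The lower bound}

We reduce from Smooth Label Cover. An instance consists of a regular graph $(V,E)$ and, for each
edge $vw$, two maps $\pi_{vw}$ and $\pi_{wv}$ from $\{1,\ldots,R\}$ to a common finite set. A
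labeling $(i_v)_{v\in V}$ satisfies $vw$ if $\pi_{vw}(i_v)=\pi_{wv}(i_w)$. The following result
of \cite{grsw} is stated as Theorem~2.1 in the arXiv version of \cite{brs}.

\begin{teo} \label{teoslc}
For all $\zeta,\vartheta>0$ there are integers $d=d(\zeta)$ and $R=R(\zeta,\vartheta)$ such that
it is NP-hard to distinguish instances in which some labeling satisfies all the edges from
instances in which every labeling satisfies fewer than $\zeta\#E$ edges. This holds for
instances with the following properties.
\begin{enumerate}
\item For each vertex $v$ and labels $i\ne j$, $\pi_{vw}(i)=\pi_{vw}(j)$ for at most a fraction
$\vartheta$ of the edges $vw$ incident to $v$.
\item Each map takes each value at most $d$ times.
\item Every set of $\theta\#V$ vertices contains at least $\theta^2\#E/2$ edges.
\end{enumerate}
\end{teo}

The next lemma is implicit in \cite[Section~3]{brs}. We include the argument because we need
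it in this form.

\begin{lem} \label{lemsub}
For every $\eta\in(0,1)$ there is an even $R$ such that, given a finite set $V$ and a rational
subspace $H\subseteq(\R^R)^V$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(Y)] There is $z\in H$ such that every $z_v$ is a canonical vector.
\item[(N)] For every $z\in H$, at most $\eta\#V$ vertices satisfy both $\|z_v\|_\infty>\eta$ and
$\|z_v\|\le4$.
\end{itemize}
\end{lem}

\begin{proof}
Apply Theorem~\ref{teoslc} with $\zeta=\eta^6/2^{14}$ and $\vartheta=\eta^2/(4\ell^2)$, where
$\ell=256\,d(\zeta)^2/\eta^2$. Define $H$ by the equations
\begin{equation} \label{fold}
\sum_{i:\,\pi_{vw}(i)=j}z_{v,i}=\sum_{i:\,\pi_{wv}(i)=j}z_{w,i}
\quad\mbox{for all } vw\in E \mbox{ and all } j.
\end{equation}
If $R$ is odd, append to each $z_v$ a coordinate that is required to vanish. A labeling that
satisfies all the edges gives (Y).

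Suppose that (N) fails for some $z\in H$, and let $V'$ be the set of the vertices concerned. For
$v\in V'$, let
\[
A_v=\{i\mid|z_{v,i}|\ge\eta/2\},\qquad B_v=\{i\mid|z_{v,i}|\ge\eta/(4d)\}.
\]
Then $\#A_v\le64/\eta^2$ and $\#B_v\le\ell$. By properties 1 and 3, at least
$(\eta^2/2-\vartheta\ell^2)\#E=\eta^2\#E/4$ edges $vw$ lie in $V'$ and have $\pi_{vw}$ injective
on $B_v$ and $\pi_{wv}$ injective on $B_w$.

For such an edge, take $i$ with $|z_{v,i}|>\eta$ and let $j=\pi_{vw}(i)$. By property 2, the
left-hand side of~(\ref{fold}) exceeds $3\eta/4$ in modulus. On the right-hand side, the labels
outside $B_w$ contribute at most $\eta/4$, and at most one label is in $B_w$. So there is such a
label, and it belongs to $A_w$. Therefore, independent uniform labels from the sets $A_v$
satisfy each of these edges with probability at least $\eta^4/2^{12}$. Some labeling then
satisfies at least $\zeta\#E$ edges.
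\end{proof}

\begin{teo} \label{teoQlow}
For fixed $\kappa\ge2$ and $\varepsilon>0$, it is NP-hard to find a
$(\rho_Q(\kappa)+\varepsilon)$-approximate point of~(\ref{qpcc}), even if all the bounds are
$[0,+\infty)$.
\end{teo}

\begin{proof}
By the continuity of $\rho_Q$, we may assume that $\kappa$ is rational. Let $k=(\kappa-1)/2$.
Let $\lambda>0$ and $\eta\in(0,1)$ be rational numbers to be chosen, put $A=2\lambda^2$, and take
$H$ from Lemma~\ref{lemsub}.

\emph{The instance.} For each $v\in V$, we introduce one complementarity pair for every
$\xi\in\{-1,1\}^R$, and $R$ auxiliary non-negative variables. Let $U$ be the subspace of the
vectors $u$ whose entries on the pair $(v,\xi)$ and on the auxiliary variables of $v$ are
\[
\Big(\frac{t+\xi^Tz_v}{2},\ \frac{t-\xi^Tz_v}{2}\Big)\quad\mbox{and}\quad 2^{R/2}\lambda z_v,
\]
respectively, for some $t\in\R$ and $z\in H$. Let $c$ equal $1$ on the pairs and
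$-2k\,2^{R/2}\lambda\eta$ on the auxiliary variables. Define
\[
f(x)=\|x\|^2+2k\dist(x,U)^2-2c^Tx.
\]
The matrix $Q$ is rational, has eigenvalues $1$ and $\kappa$, and is computable in polynomial
time, since $R$ is a constant. We have
\[
-f^*=\max_{u\in U}\max_{x\in\Om}\left[2c^Tx-\|x\|^2-2k\|x-u\|^2\right].
\]
The inner problem separates over the pairs and the auxiliary variables. Solving it gives
$-f^*=2^R\max_{t\in\R,\,z\in H}\sum_vF(t,z_v)$, where, for $y\in\R^R$ and $\xi$ uniform on
$\{-1,1\}^R$,
\[
F(t,y)=\frac{\E(1+kt+k|\xi^Ty|)_+^2}{\kappa}-kt^2-k(1+A)\|y\|^2
+\frac{2k^2A}{\kappa}\sum_i(y_i-\eta)_+^2.
\]
The terms with $A$ come from the auxiliary variables. They penalize vectors with small entries
more than multiples of canonical vectors.

In the inner problem, each auxiliary variable contributes at most $0$. A pair with entries
$\vec x$ and $\vec u$ contributes at most $1$. Since $2k\ge1$, it also contributes at most
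$2-\|\vec x\|^2/2-\|\vec x-\vec u\|^2\le2-\|\vec u\|^2/3$. Averaging over $\xi$,
\begin{equation} \label{crude}
F(t,y)\le\min\{1,\ 2-(t^2+\|y\|^2)/6\}.
\end{equation}

\emph{A problem in two variables.} For $\chi\in(0,1]$ and $B\ge0$, let
\[
\Gamma(\chi,B)=\max_{t,s\ge0}\left[\frac{(1+kt)^2+2k\chi(1+kt)s+k^2s^2}{\kappa}
-kt^2-k(1+B)s^2\right].
\]
With $B'=\kappa(1+B)-k\ge1+k$, maximization over $s$ leaves $g(1+kt)^2-kt^2$, where
$g=(B'+k\chi^2)/(\kappa B')\le1/(1+k)$. The maximum over $t$ is $g/(1-kg)$. Hence
\begin{equation} \label{Gamma}
\frac1{\Gamma(\chi,B)}=1+k-\frac{k\kappa\chi^2}{\kappa(1+B)-k(1-\chi^2)}.
\end{equation}

\emph{Case (Y).} Let $(t,s)$ attain $\Gamma(1,A/\kappa)$, and multiply by $s$ the vector given by
(Y). Since $(s-\eta)_+^2\ge s^2-2s\eta$ and $kA-2k^2A/\kappa=kA/\kappa$,
\begin{equation} \label{yes}
-f^*\ge2^R\#V\left[\Gamma(1,A/\kappa)-4k^2As\eta/\kappa\right].
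\end{equation}

\emph{Case (N).} We use the mean central limit theorem \cite{gold}: if independent centered
variables $X_i$ have total variance one, the Wasserstein distance between their sum and a
standard normal variable is at most $\sum_i\E|X_i|^3$. It gives
$\E|\xi^Ty|\le m\|y\|+\|y\|_\infty$. If $|t|\le4$ and $\|y\|_\infty\le\eta$, the last term of $F$
vanishes. Replacing $t$ by $|t|$ and expanding the square, we obtain
\[
F(t,y)\le\Gamma(m,A)+2k(1+4k)\eta/\kappa\le\Gamma(m,A)+2\kappa\eta.
\]
If $|t|>4$ or $\|y\|>4$, then $F(t,y)<0$ by~(\ref{crude}). At most $\eta\#V$ vertices are left,
and each has $F\le1$. Therefore,
\begin{equation} \label{no}
-f^*\le2^R\#V\left[\Gamma(m,A)+(2\kappa+1)\eta\right].
\end{equation}

\emph{Choice of the parameters.} Let $A_*=\kappa(\sigma-1)/(\kappa-\sigma)$, which is positive
by Lemma~\ref{lemconst}. Then $1+A_*/\kappa=2k/(\kappa-\sigma)$ and
$1+A_*=2k\sigma/(\kappa-\sigma)$. The first identity in~(\ref{ident}) gives
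$\kappa(1+A_*)-kq=2k\kappa rm/(\kappa-\sigma)$. By~(\ref{Gamma}) and the second identity,
\[
\frac1{\Gamma(1,A_*/\kappa)}=\frac{1+\sigma}2,\qquad
\frac1{\Gamma(m,A_*)}=\frac{\kappa+1}2-\frac{m(\kappa-\sigma)}{2r}=\frac{1+\sigma}{2\rho}.
\]
Thus $\Gamma(m,A_*)=\rho\,\Gamma(1,A_*/\kappa)$.

Choose $\lambda$ with $A$ so close to $A_*$ that
$\Gamma(m,A)<(\rho+\varepsilon/2)\Gamma(1,A/\kappa)$. Then choose $\eta$ so small that the bound
in~(\ref{no}) is less than $\rho+\varepsilon$ times the bound in~(\ref{yes}). In case (Y), every
$(\rho+\varepsilon)$-approximate point has $-f(x)$ larger than the bound in~(\ref{no}). In case
(N), no feasible point does. Such a point therefore distinguishes the two cases.
\end{proof}

\begin{rem}
Each auxiliary variable may be paired with a new variable $x'$ that enters $f$ only through the
term $(x')^2$. This does not change $f^*$, so Theorem~\ref{teoQlow} also holds when every block
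is a complementarity pair.
\end{rem}

\section{Conclusions} \label{concl}

For smooth strongly convex PCC problems with a feasible origin, the B-stationarity guarantee of
the Telescopic Method can be supplemented by a bound on the objective value. With the two
initial faces examined in Section~\ref{swaps}, swaps do not guarantee a ratio above $1/\kappa$.
Initial points computed from convex relaxations approach $\rho_E(\kappa,\alpha)$ for general
objectives, and $\rho_Q(\kappa)$ for quadratic programs with complementarity pairs and
$\kappa\ge10$. A constant improvement requires exponentially many evaluations in the first
case and is NP-hard in the second. These lower bounds apply to every method that returns a
feasible point, whether or not it is B-stationary.

We have not determined the quadratic threshold for $1<\kappa<10$. Theorem~\ref{teoEup} shows
that it is at least $2/(\kappa+1)$, and Theorem~\ref{teoQlow} that it is at most $\rho_Q(\kappa)$
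when $\kappa\ge2$, unless $\mathrm{P}=\mathrm{NP}$. The restriction $\kappa\ge10$ comes only from
Lemma~\ref{lemgauss}. The quadratic threshold for larger blocks of non-negative variables is
also left open. Finally, all our statements concern the worst case, and we have not tested the
new initial points numerically.

\end{document}
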